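# The Exact Limit of Comparing Stable Learned Survival Models Without Target Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital choosing between two prognostic models before local outcomes exist can only bound their difference in risk. Sharp bounds for locked models guard even against a target population tailored to the accidents of one development sample. We determine how short a confidence interval can be when coverage is also taken over that sample. We assume a bounded loss, an outcome with finitely many values, and a sensitivity model that restricts the target outcome law separately at each covariate value. For learning rules that are stable under deletion of any vanishing fraction of patients, the asymptotic limit is the identified set of the expected contrast. We construct a single interval that attains this limit for all such rules, provided the error bound for the estimated sensitivity sets vanishes. It uses only refits on subsets of the one development sample. Given a valid error bound, it has finite-sample coverage for every learning rule, stable or not. The main tool is a theorem that a signed mixture of heavily overlapping subsamples can imitate any fixed number of independent samples. We also show that the worst-case approach to the limit is at best logarithmic, and that the limit can be unattainable for general convex sensitivity models. The construction settles what is attainable; its constants are too large for routine use.

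## 1. Introduction

Suppose a hospital is offered a survival model that adds a thousand radiomic features, fitted on a few hundred patients, to a clinical model. Its own patients have not been followed long enough to show which model is better. Part of the disagreement between the two predictions would recur in any development sample, and part is noise from the sample that happened to be drawn. The hospital's outcomes may differ from those at the source in unknown ways, but they cannot depend on that noise.

Choi, Kim and Kim (2026) derived the sharp identified set for the Brier-risk contrast of two locked predictors under bounded log-odds shifts, building on the scalar tilts of Steingrimsson et al. (2024). They conditioned on the fitted functions and left development uncertainty aside. Related bounds concern dependent censoring (Komiyama and Matsuda, 2026), weak supervision (Maia Polo et al., 2024), and confounded policy comparisons (Guerdan et al., 2024). These also treat the compared models as fixed. For a fixed estimand, a confidence interval cannot be asymptotically shorter than the identified set (see Imbens and Manski, 2004).

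The contrast between learned models is random, and for random estimands unconditional coverage is less demanding than conditional coverage (Andrews, Kitagawa and McCloskey, 2024). We ask for the exact limit of outcome-free comparison under unconditional coverage. A natural candidate is the identified set of the contrast averaged over development samples, which we call the *mean set*. Two difficulties stand in the way of attaining it. Its endpoints are nonsmooth functions of the expected output of an arbitrary learning rule, and only one development sample is available. Moreover, neither the expected performance of a black-box rule nor its stability can be tested with high power from so little data (Kim and Barber, 2023; Luo and Barber, 2024).

We make three contributions. First, we show that the mean set is the exact asymptotic limit for deletion-stable rules, with bounded losses, finitely many outcome values, and pointwise sensitivity sets that are known or estimated within a vanishing error bound (Theorems 1 and 3). The attaining interval needs no knowledge of the rule's stability and is valid for every rule. Second, we prove that any product of expectations of bounded statistics of $s$ observations can be estimated from $(1+\varepsilon)s$ observations, for large $s$, with arbitrarily small bias and weights bounded independently of $s$ (Theorem 2). Third, we prove that no polynomial rate of approach holds over all stable rules, and that the pointwise form of the sensitivity model cannot simply be dropped (Theorem 4). Section 4 gives a radiomics model in which the better predictor is certified with no restriction on target outcomes, although the locked identified set always contains zero.

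## 2. Methods

### 2.1. Setting and target estimand

The development sample $D=(O_1,\dots,O_n)$ consists of independent, identically distributed source records, which may be right-censored. Two learning rules map any finite sequence of records to a reference predictor $q_0$ and a candidate $q_1$. Any random seed is held fixed. All spaces are standard Borel and all rules are measurable.

The target supplies independent, identically distributed covariates $X_1,\dots,X_N$, with empirical mean $\mathbb P_N$ and population mean $E_T$. Its unobserved outcome $Y$ takes $r$ values and has conditional probability vector $p(x)$. Let $f_D(x)\in[-1,1]^r$ list the candidate's loss minus the reference's loss at each value of $Y$. The estimand is the contrast between the models actually fitted,

$$\Delta R_T(p)=E_T\langle f_D(X),p(X)\rangle .$$

Negative values favor the candidate.

The leading case is the Brier score for $Y=\mathbf 1(T^*>\tau)$, where $T^*$ is the event time. With $a_D=q_1^2-q_0^2$ and $b_D=q_1-q_0$, we then have $f_D=(a_D,\,a_D-2b_D)$. Letting $Y$ record the interval of a fixed time grid in which the event occurs covers Brier scores averaged over that grid.

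### 2.2. Sensitivity model

We require $p(x)\in\mathcal P(x)$, where $\mathcal P(x)$ is a nonempty compact convex set of probability vectors that depends measurably on $x$. Such a $p$ is called *admissible*. The support function

$$\sigma_x(y)=\max_{p\in\mathcal P(x)}\langle y,p\rangle,\qquad y\in[-1,1]^r,$$

is bounded by one and is 1-Lipschitz in the maximum norm.

In the log-odds model, the target survival probability lies between

$$m_\pm(x)=\operatorname{expit}\{\operatorname{logit}m_S(x)\pm\gamma\},$$

where $m_S$ is the source survival probability. This is the model of Choi, Kim and Kim (2026) with the full covariate vector included among their anchors. We write $\gamma=\infty$ for the unrestricted case $m_-=0$, $m_+=1$.

The sets may be estimated from a separate calibration sample. Let $\hat\sigma_x$ be the support function of the estimated set, and put

$$\hat e=\mathbb P_N\sup_{y\in[-1,1]^r}|\hat\sigma_X(y)-\sigma_X(y)|.$$

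We assume (A1) throughout, and use (A2) for coverage.

**(A1)** The rules, $p$, and $\mathcal P$ are nonrandom. The development sample is independent of the target sample and the estimated sets, taken jointly.

**(A2)** A number $e$ is specified with $P(\hat e>e)\le\alpha/2$.

If the sets are known, as at $\gamma=\infty$, then $e=0$. In the log-odds model, $\hat e\le2e^\gamma\,\mathbb P_N|\hat m_S-m_S|$. Assumptions about censoring and overlap enter only through (A2).

### 2.3. Direct versus mean identification

For locked predictors, the *direct set* is $[L_D,U_D]$, where

$$L_D=-E_T\sigma_X\{-f_D(X)\},\qquad U_D=E_T\sigma_X\{f_D(X)\}.$$

Let $\bar f(x)=Ef_D(x)$, the expectation being over $D$. The *mean set* is $[\bar L,\bar U]$, where

$$\bar L=-E_T\sigma_X\{-\bar f(X)\},\qquad \bar U=E_T\sigma_X\{\bar f(X)\}.$$

**Proposition 1 (Direct versus mean identification).** As $p$ ranges over admissible laws, $\Delta R_T(p)$ ranges over the direct set and $E\Delta R_T(p)$ ranges over the mean set. Also, $EL_D\le\bar L\le\bar U\le EU_D$. For the Brier score in the log-odds model, with $d=m_+-m_-$, the two widths satisfy

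$$EW_{\rm dir}-W_{\rm mean}=4E_T\big[\min\{Eb_D^+(X),\,Eb_D^-(X)\}\,d(X)\big].$$

Here $b_D^\pm$ are the positive and negative parts of $b_D$. The gap therefore comes from patients for whom the sign of $q_1-q_0$ varies between development samples. The proof is in Web Appendix A.1.

### 2.4. Stability and the limit of outcome-free comparison

Write $\|g\|=\mathbb P_N|g(X)|_\infty$. For a sequence $z=(z_1,\dots,z_s)$ and $E\subseteq\{1,\dots,s\}$, let $z_E$ be the corresponding subsequence. Define

$$\omega_J(z)=\max\big\{\|f_{z_E}-f_{z_{E'}}\|:\ |E|,|E'|\ge s-J\big\}.$$

Limits are taken as $n\to\infty$ and $N\to\infty$, with $r$ and $\alpha\in(0,1)$ fixed. The laws, covariate dimension, and rules may change with $n$.

**(A3) Deletion stability.** For all integer sequences $s\in[n/3,n]$ and $J=o(n)$, we have $\omega_J(O_1,\dots,O_s)\to0$ in probability.

This condition does not require the predictors to converge. It holds for the high-dimensional ridge fits of Section 4, whose sampling noise persists.

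**Theorem 1 (Lower limit).** Suppose (A3) holds.

(a) $\sup_pE|\Delta R_T(p)-E\Delta R_T(p)|\to0$. In particular, $L_D\le\bar L+o_p(1)$ and $U_D\ge\bar U-o_p(1)$.

(b) Let $[L',U']$ be any interval computed without target outcomes that contains $\Delta R_T(p)$ with probability at least $1-\alpha$ for every admissible $p$. For every $\zeta>0$,

$$\liminf P(L'\le\bar L+\zeta)\ge1-\alpha,\qquad \liminf P(U'\ge\bar U-\zeta)\ge1-\alpha.$$

The proof is in Web Appendix A.3. The rest of this section shows that the limit can be attained.

### 2.5. Imitating independent development samples

With many independent development samples, we could average the fitted loss differences and apply $\sigma_x$. The next theorem supplies a substitute. For an ordered tuple $I$ of distinct indices, let $O_I$ be the corresponding sequence of records.

**Theorem 2 (Independence from overlapping refits).** For every integer $k\ge1$ and all $\varepsilon,\eta\in(0,1]$, there are finite constants $B$ and $s_0$ with the following property. For each $s\ge s_0$, there are finitely many real weights $\beta_i$ with $\sum_i|\beta_i|\le B$, and $s$-tuples $I_{i1},\dots,I_{ik}$, each consisting of distinct indices at most $(1+\varepsilon)s$, such that

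$$\left|E\sum_i\beta_i\prod_{j=1}^kg_j(O_{I_{ij}})-\prod_{j=1}^kEg_j(O_1,\dots,O_s)\right|\le\eta$$

for every law of the independent, identically distributed records and all measurable $g_1,\dots,g_k$ bounded by one.

The weights and tuples are explicit and depend only on $k,\varepsilon,\eta,s$. The usual unbiased estimator needs $ks$ observations.

The proof (Web Appendix A.4) starts from the classical decomposition of the covariance between overlapping refits (Hoeffding, 1948; Efron and Stein, 1981). We extrapolate to zero overlap with signed weights, in the spirit of Good and Toulmin (1956) and Moitra and Saks (2013). Because this step applies to arbitrary bounded statistics, it can be applied to its own output. Each application doubles $k$ while adding only a small fraction to the sample size.

### 2.6. Finite-sample inference for arbitrary learning rules

Theorem 2 controls bias, but its estimator may have large variance for an unstable rule. We therefore apply it to a modification of the rule that is stable by construction.

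**The regularized rule.** Fix $w>0$ and $1\le J<s$. Call $E\subseteq\{1,\dots,s\}$ *regular* for $z$ if $|E|\ge s-J$ and

$$\|f_{z_{E'}}-f_{z_{E''}}\|\le w\quad\text{for all }E',E''\subseteq E\text{ of size at least }s-J.$$

Every set of size $s-J$ is regular. Let $E(z)$ be the first regular set of largest size, in a fixed ordering, and let $\nu(z)=s-|E(z)|$. Define

$$\tilde f_z=\{1-3\nu(z)/J\}_+\,f_{z_{E(z)}}.$$

Regular sets adapt the stable subsets used for private evaluation of black-box functions by Kohli and Laskowski (2023) and Linder et al. (2025).

**The estimator at level $\ell$.** For $\ell=1,2,\dots$, set

$$s_\ell=\lfloor n/(1+1/\ell)\rfloor,\qquad K=r\ell^2,\qquad k=rK.$$

Take the weights and tuples of Theorem 2 for this $k$, with $s=s_\ell$, $\varepsilon=1/\ell$, and $\eta=2^{-k}/\ell$. All indices are at most $n$. Write $B_\ell$ for the weight bound, and regularize the rule at sample size $s_\ell$ using

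$$w_\ell=\frac{\sqrt\alpha}{8\ell^2(1+rB_\ell)},\qquad J_\ell=\lceil3\sqrt n/w_\ell\rceil.$$

Level $\ell$ is *available* if $s_\ell\ge s_0$ and $J_\ell<s_\ell$. Finitely many levels are available at each $n$, and every fixed level is available for large $n$.

Divide $\{1,\dots,k\}$ into $r$ blocks of size $K$, and let $c(j)$ be the block containing $j$. Given $y_1,\dots,y_k\in[-1,1]^r$, take independent signs $\xi_j\in\{-1,1\}$ with means $y_{j,c(j)}$. Let $\bar\xi\in[-1,1]^r$ be their vector of block averages, and define

$$\Phi_x(y_1,\dots,y_k)=E_\xi\,\hat\sigma_x(\bar\xi),$$

$$T_\ell=\sum_i\beta_i\,\mathbb P_N\Phi_X\big\{\tilde f_{O_{I_{i1}}}(X),\dots,\tilde f_{O_{I_{ik}}}(X)\big\}.$$

On the diagonal, $\Phi_x$ is a Bernstein polynomial for $\hat\sigma_x$.

**The interval.** Let $\tilde f^{\,\ell}$ be the regularized fit on the first $s_\ell$ records, and put $\delta_N=\{2\log(8/\alpha)/N\}^{1/2}$. Define

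$$\hat U=e+\delta_N+\min\Big[\mathbb P_N\hat\sigma_X\{f_D(X)\},\ \min_{\ell\ \rm available}\big\{T_\ell+\|f_D-\tilde f^{\,\ell}\|+3/\ell\big\}\Big].$$

Define $-\hat L$ in the same way with $-f$ in place of $f$. The first entry in the minimum ensures that the interval is contained in the direct interval with the same allowances $e$ and $\delta_N$.

**Theorem 3 (Validity and attainment).**

(a) Under (A1) and (A2), for every pair of learning rules, every admissible $p$, and all sample sizes,

$$P\{\hat L\le\Delta R_T(p)\le\hat U\}\ge1-\alpha.$$

(b) If (A3) also holds, $e\to0$, and $\hat e\to0$ in probability, then

$$E(\hat U-\bar U)_++E(\bar L-\hat L)_+\to0.$$

The proof is in Web Appendix A.5. Theorems 1 and 3 together identify the mean set as the exact limit.

**Remark (relation to impossibility results).** Part (a) covers the contrast of the fitted models. It certifies neither the stability of the rule nor its expected risk, so it is consistent with Kim and Barber (2023) and Luo and Barber (2024). The proof uses only the expectation of the regularized rule and pays the observed distance between that rule and the actual fit.

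**Remark (need for stability).** Some condition like (A3) is needed for the mean set to be the limit. Let $q_0=1/2$, and let $q_1$ equal the first source patient's outcome, a fair coin, at every $x$. At $\gamma=\infty$ the mean set is $\{1/4\}$. If every target patient survives, however, the Brier contrast is either $-1/4$ or $3/4$.

### 2.7. Interpretation and decisions

Following the convention of Choi, Kim and Kim (2026), we support the candidate if $\hat U<0$, support the reference if $\hat L>0$, and otherwise defer. Under the conditions of Theorem 3(b), the sign of $\bar U$ is the threshold for certifying the candidate:

- If $\limsup\bar U<0$, the candidate is supported with probability tending to one.
- If $\liminf\bar U>0$, every valid interval supports it with probability at most $\alpha+o(1)$.

The corresponding statements for the reference use $\bar L$.

Coverage is taken over the development sample, for each fixed target law. An interval valid conditionally on $D$ for every admissible law must contain the direct set with conditional probability at least $1-2\alpha$. Our results therefore leave the sharpness of the direct set for locked predictors intact.

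## 3. Two Obstructions

Both obstructions arise in a simple *cell model*. In both populations, $X$ is uniform on $n$ cells. There is no censoring, $N=n$, and at most $2n$ source records are available in total. The source survival probabilities of the cells are unknown. The loss is the Brier score and $q_0=1/2$. The candidate predicts the outcome of the first development patient in the cell, or $1/2$ if the cell is empty.

**Theorem 4 (Obstructions).** The cell model satisfies (A3). Call an interval *valid* if it has coverage at least $1-\alpha$ for every source law of this model and every target law in the sensitivity class.

(a) Let $\gamma=\infty$. For every sequence of valid intervals, there are source laws under which, with probability at least $1-2\alpha-o(1)$, the length is at least

$$W_{\rm mean}+\frac{\log\log n}{10\log n}.$$

(b) For every $M>1$, there are $\kappa>0$ and known convex classes of target outcome laws with the following property. For every sequence of valid intervals, there are source laws under which the range of $E\Delta R_T$ over the class has length at most $\kappa/M$, but the interval has length at least $\kappa$ with probability at least $1-2\alpha-o(1)$.

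Part (a) shows that slow convergence is intrinsic. It uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Part (b) shows that stability of the rule and convexity of the sensitivity class do not by themselves make the mean set attainable. Its classes couple the outcome laws across cells, and the proof uses the soft-covering argument of Wyner (1975). Both proofs are in Web Appendix A.6.

## 4. Radiomics Illustration

Let $V\in\mathbb R^{p_n}$ be the radiomic part of $X$. On a set $E$ of records, let $\hat\theta_E$ minimize

$$\sum_{i\in E}\psi(O_i,V_i^\top\theta)+\tfrac12\lambda n|\theta|^2,$$

where $\lambda>0$ is fixed. Assume that $\psi$ is convex and differentiable in its second argument, with $|\psi'|\le A$ for a constant $A$. Examples are logistic loss with known bounded censoring weights and a discrete-time logistic hazard likelihood with fixed baseline offsets. Let $q_0$ be a fixed function of the clinical covariates, let

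$$q_1(X)=\operatorname{expit}\{\operatorname{logit}q_0(X)+V^\top\hat\theta\},$$

and use the Brier score.

**Proposition 2 (Certification without transportability).**

(a) If the source and target feature matrices have largest singular values $O_p(\sqrt n)$ and $O_p(\sqrt N)$, respectively, then (A3) holds.

(b) Suppose that:

- $p_n\asymp n\asymp N$ and $1/3\le q_0\le2/3$;
- $V$ is standard normal and independent of the clinical covariates in both populations, and is independent of the whole nonradiomic record in the source;
- $\psi(O,\cdot)$ depends only on the nonradiomic record, whose law is fixed, and $\psi'$ is $A$-Lipschitz with $E\psi'(O,0)^2>0$.

Then, at $\gamma=\infty$ with $e=0$, the direct set always contains zero, whereas $P(\hat L>0)\to1$.

Here the radiomic features are uninformative at the source, but target survival may depend on them in any way. The procedure is not told that they are uninformative. It nevertheless certifies that adding them made the model worse in the target. The proof is in Web Appendix A.7.

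## 5. Discussion

For stable learning rules and pointwise sensitivity models, what can be certified about two fitted models is asymptotically what is identified about their expected contrast. One development sample suffices to reach this limit, and coverage does not depend on stability.

The results have four main limitations. First, the construction uses very large constants and exhaustive searches over subsets, so it will not improve on direct bounds at clinical sample sizes. Second, the sensitivity sets must not depend on the fitted predictors. At finite $\gamma$, they must also be estimated with a valid error bound, which can be demanding in high dimensions. Third, the target law must not respond to the fitted models, as it could if predictions changed treatment. Fourth, when development noise vanishes, the direct and mean sets merge, and our results do not compare them on a finer scale.

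Efficient algorithms for particular learning rules and the optimal rate of approach remain open. So does a characterization of the sensitivity classes for which the mean set is attainable.

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139, 305–358.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Choi, W. G., Kim, S.-H. and Kim, M. S. (2026). Sharp partial identification for survival model comparison without target outcomes. arXiv preprint.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

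Guerdan, L., Coston, A., Holstein, K. and Wu, Z. S. (2024). Predictive performance comparison of decision policies under confounding. *International Conference on Machine Learning*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica* 72, 1845–1857.

Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Information and Inference* 12, 2690–2719.

Kohli, N. and Laskowski, P. (2023). Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies*.

Komiyama, Y. and Matsuda, Y. (2026). Partial identification of survival prediction performance under dependent right censoring. arXiv:2610.32488.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

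Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Maia Polo, F., Maity, S., Yurochkin, M., Banerjee, M. and Sun, Y. (2024). Weak supervision performance evaluation via partial identification. *Advances in Neural Information Processing Systems*.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *IEEE Symposium on Foundations of Computer Science*.

Steingrimsson, J. A., Robertson, S. E., Voter, S. and Dahabreh, I. J. (2024). Sensitivity analysis for studies transporting prediction models. *Biometrics* 80.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 163–179.

## Web Appendix A. Proofs

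Throughout, $\mathcal F$ is the $\sigma$-field generated by the target sample and the estimated sets. By (A1), conditioning on $\mathcal F$ fixes $\|\cdot\|$, $\hat\sigma$, and the regularized rules without changing the law of $D$.

### Web Appendix A.1. Proof of Proposition 1 (Direct Versus Mean Identification)

For a fixed measurable $g$, the measurable maximum theorem gives admissible laws that maximize and minimize $\langle g(x),p(x)\rangle$ at every $x$. Their mixtures attain all intermediate values of $E_T\langle g,p\rangle$. Taking $g=f_D$ and $g=\bar f$ gives the two ranges. The inequalities follow from Jensen's inequality, since $\sigma_x$ is convex.

For the Brier score,

$$\sigma_x(a,a-2b)=a-b(m_++m_-)+|b|d.$$

Hence $W_{\rm dir}=2E_T(|b_D|d)$, as in Choi, Kim and Kim (2026), and $W_{\rm mean}=2E_T(|Eb_D|d)$. The identity $E|b|-|Eb|=2\min(Eb^+,Eb^-)$ completes the proof. ∎

### Web Appendix A.2. Two Lemmas on Regularization

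**Lemma 1.** If $\omega_J(z)\le w$, then $\tilde f_z=f_z$. For any rule, if $z$ and $z'$ differ in at most $j$ positions, then

$$\|\tilde f_z-\tilde f_{z'}\|\le2w+6j/J.$$

*Proof.* If $\omega_J(z)\le w$, the full index set is regular, which proves the first claim.

Let $S$ be the set of positions at which $z$ and $z'$ differ. If $\nu(z)+j\le J$, then $E(z)\setminus S$ is regular for $z'$, so $\nu(z')\le\nu(z)+j$. Otherwise the same inequality follows from $\nu(z')\le J$. By symmetry, $|\nu(z)-\nu(z')|\le j$.

If $j>J/3$, the asserted bound exceeds two and is trivial. Suppose $j\le J/3$. Let $\chi,\chi'\in[0,1]$ be the multipliers in the definitions of $\tilde f_z,\tilde f_{z'}$. Then

$$\|\tilde f_z-\tilde f_{z'}\|\le|\chi-\chi'|+\min(\chi,\chi')\,\|f_{z_{E(z)}}-f_{z'_{E(z')}}\|.$$

The first term is at most $3j/J$. The second vanishes unless $\nu(z),\nu(z')<J/3$. In that case, $F=\{E(z)\cap E(z')\}\setminus S$ has at least $s-J$ elements, and $z_F=z'_F$. By regularity, both fits are within $w$ of $f_{z_F}$. The second term is therefore at most $2w$. ∎

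**Lemma 2.** Let $G$ be a bounded measurable function of $n$ independent records. Suppose that changing any $j$ records changes $G$ by at most $\Lambda(2w+6j/J)$, where $J\ge3\sqrt n/w$. Then $\operatorname{sd}(G)\le2\Lambda w$.

*Proof.* Let $d_H$ be Hamming distance and define

$$G_0(z)=\inf_{z'}\{G(z')+6\Lambda d_H(z,z')/J\}.$$

This function is universally measurable, because its strict sublevel sets are projections of Borel sets. Changing one record changes $G_0$ by at most $6\Lambda/J$. The bounded-differences form of the Efron–Stein inequality gives $\operatorname{sd}(G_0)\le3\Lambda\sqrt n/J\le\Lambda w$. Also $0\le G-G_0\le2\Lambda w$, so $\operatorname{sd}(G-G_0)\le\Lambda w$. ∎

### Web Appendix A.3. Proof of Theorem 1 (Lower Limit)

**Part (a).** Fix $w>0$ and regularize at sample size $n$ with $J=\lceil3\sqrt n/w\rceil$. By Lemmas 1 and 2, $\mathbb P_N\langle\tilde f_D,p\rangle$ has conditional standard deviation at most $2w$ given $\mathcal F$.

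Replacing $\tilde f_D$ by $f_D$ changes this statistic, and its conditional mean, by at most $2P\{\omega_J(D)>w\}$ each in expected absolute value. The conditional mean of $\mathbb P_N\langle f_D,p\rangle$ is $\mathbb P_N\langle\bar f,p\rangle$. Replacing $\mathbb P_N$ by $E_T$ in these two expressions costs at most $N^{-1/2}$ each. Thus

$$\sup_pE|\Delta R_T(p)-E\Delta R_T(p)|\le2w+4P\{\omega_J(D)>w\}+2N^{-1/2}.$$

Apply (A3), and then let $w\downarrow0$.

By Proposition 1, there is a nonrandom admissible $p^U$ with $E\Delta R_T(p^U)=\bar U$. Hence $U_D\ge\Delta R_T(p^U)=\bar U+o_p(1)$. The lower endpoint is symmetric.

**Part (b).** The law of the observed data does not depend on $p$. Validity at $p^U$ gives $P\{U'\ge\Delta R_T(p^U)\}\ge1-\alpha$. The claim follows from part (a), and the lower endpoint is again symmetric. ∎

### Web Appendix A.4. Proof of Theorem 2 (Independence from Overlapping Refits)

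**Step 1. Extrapolation weights.** For integers $v\ge8$ and $u\ge1$, we construct finitely many $t_j\in[0,2/v]$ and real $c_j$ such that

$$\sum_jc_j=1,\qquad \sum_j|c_j|\le e^{3v^3u},\qquad \Big|\sum_jc_j(1-t_j)^l\Big|\le e^{-u}\quad(l=1,2,\dots).\tag{1}$$

Put $y=v^{-4}$, $\rho=e^{-y/u}$, and $M=v^3u$. With $\mathsf T_M$ the Chebyshev polynomial, let

$$Q(x)=\frac{\mathsf T_M(2e^yx-1)}{\mathsf T_M(2e^y-1)}\prod_{i=1}^u\frac{x-\rho^i}{1-\rho^i}=\sum_{j=0}^{M+u}c_jx^j,\qquad t_j=1-\rho^j.$$

Then $t_j\le y(M+u)/u\le2/v$ and $Q(1)=1$. The last sum in (1) equals $Q(\rho^l)$, which vanishes for $1\le l\le u$.

For $l>u$, the point $x=\rho^l$ lies in $[0,e^{-y}]$. The Chebyshev numerator is then bounded by one, and the absolute value of the product is at most

$$\prod_{i=1}^u\frac1{e^{yi/u}-1}\le\frac{(u/y)^u}{u!}\le(ev^4)^u.$$

Since $\cosh\sqrt y\le e^{y/2}$,

$$\mathsf T_M(2e^y-1)=\cosh\{2M\operatorname{arccosh}(e^{y/2})\}\ge\tfrac12e^{2M\sqrt y}=\tfrac12e^{2vu}.$$

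Therefore $|Q(\rho^l)|\le2(v^4e^{1-2v})^u\le e^{-u}$.

The sum of absolute coefficients is submultiplicative. For the product of linear factors it is at most

$$\prod_{i=1}^u\coth\frac{yi}{2u}\le\prod_{i=1}^u\frac{3u}{yi}\le(3ev^4)^u\le e^{v^3u}.$$

The Chebyshev numerator has only positive zeros, so its coefficients alternate in sign. Their absolute sum is $\mathsf T_M(2e^y+1)\le(4e^y+2)^M\le e^{2M}$. The denominator is at least one. This proves (1).

**Step 2. A product of two expectations.** Let $F,F'$ be functions of $O=(O_1,\dots,O_m)$, each bounded by $C$. For $S\subseteq\{1,\dots,m\}$, let $O^S$ replace the records at positions in $S$ by $O_{m+1},\dots,O_{m+|S|}$, in order.

Write $F=\sum_AF_A$ and $F'=\sum_AF'_A$ for the Hoeffding decompositions. Conditional on the shared records, the two evaluations are independent. Hence

$$E\{F(O)F'(O^S)\}=\sum_{A\cap S=\emptyset}E(F_AF'_A).$$

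If $S$ contains each position independently with probability $t$, the average of this expression is $\sum_A(1-t)^{|A|}E(F_AF'_A)$. The term with $A=\emptyset$ is $EF\,EF'$, and $\sum_A|E(F_AF'_A)|\le C^2$ by the Cauchy–Schwarz inequality. Define

$$F\star F'=\sum_jc_j\sum_{|S|\le4m/v}t_j^{|S|}(1-t_j)^{m-|S|}F(O)F'(O^S).$$

This uses at most $m+\lfloor4m/v\rfloor$ records. Because $t_j\le2/v$, Hoeffding's inequality bounds the probability of the omitted sets by $e^{-8m/v^2}$. By (1),

$$|E(F\star F')-EF\,EF'|\le C^2\big(e^{-u}+e^{3v^3u-8m/v^2}\big).\tag{2}$$

**Step 3. Iteration.** By adding factors equal to one, we may take $k=2^H$ with $H\ge1$. Set

$$v=\lceil8H/\varepsilon\rceil,\qquad R=\lceil\log(3^H/\eta)\rceil,\qquad m_0=s,\qquad\Lambda_0=0,$$

and define recursively

$$u_h=2\Lambda_h+R,\qquad \Lambda_{h+1}=3v^3u_h+2\Lambda_h,\qquad m_{h+1}=m_h+\lfloor4m_h/v\rfloor.$$

Let $B=e^{\Lambda_H}$ and $s_0=v^2(\Lambda_H+R)$. Neither depends on $s$.

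We claim that, for $s\ge s_0$ and $h\le H$, there is an estimator of the stated form for $2^h$ factors that

- uses at most $m_h$ records,
- has total absolute weight at most $e^{\Lambda_h}$, and
- has bias at most $\epsilon_h=(3^h-1)e^{-R}\le1$.

For $h=0$, use $g_1(O_1,\dots,O_s)$.

Given the estimator at stage $h$, let $F$ and $F'$ be its values on the first and second halves of $2^{h+1}$ factors. Form $F\star F'$ with $u=u_h$, $m=m_h$, and $C=e^{\Lambda_h}$. On expansion, this is a weighted sum of products, each factor evaluated on an $s$-tuple of distinct indices. Its total absolute weight is at most $e^{\Lambda_{h+1}}$.

The two terms in (2) are $e^{-R}$ and $\exp(\Lambda_{h+1}-8m_h/v^2)\le e^{-R}$. Furthermore, $EF\,EF'$ differs from the desired product by at most $2\epsilon_h+\epsilon_h^2\le3\epsilon_h$. The new bias is thus at most $3\epsilon_h+2e^{-R}=\epsilon_{h+1}$, proving the claim.

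Finally, $\epsilon_H\le\eta$ and $m_H\le se^{4H/v}\le se^{\varepsilon/2}\le(1+\varepsilon)s$. ∎

### Web Appendix A.5. Proof of Theorem 3 (Validity and Attainment)

Fix an available level $\ell$, and put $\mu_\ell(x)=E\{\tilde f^{\,\ell}(x)\mid\mathcal F\}$.

**Step 1. Bias.** By definition,

$$\Phi_x(y_1,\dots,y_k)=\sum_{\xi\in\{-1,1\}^k}\hat\sigma_x(\bar\xi)\prod_{j=1}^k\frac{1+\xi_jy_{j,c(j)}}2.$$

Conditionally on $\mathcal F$, apply Theorem 2 to each of these $2^k$ products at each target point. This gives

$$\big|E(T_\ell\mid\mathcal F)-\mathbb P_N\Phi_X(\mu_\ell,\dots,\mu_\ell)\big|\le2^k\eta=1/\ell.$$

When all arguments equal $\mu$, the vector $\bar\xi$ has mean $\mu$ and coordinate variances at most $1/K$. Hence

$$|\Phi_x(\mu,\dots,\mu)-\hat\sigma_x(\mu)|\le E_\xi|\bar\xi-\mu|_\infty\le\sqrt{r/K}=1/\ell.$$

Consequently,

$$\big|E(T_\ell\mid\mathcal F)-\mathbb P_N\hat\sigma_X(\mu_\ell)\big|\le2/\ell.\tag{3}$$

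**Step 2. Variance.** Let $S_\ell=\mathbb P_N\langle\tilde f^{\,\ell},p\rangle$. Reversing one sign changes $\bar\xi$ by $2/K$ in the maximum norm. Thus $\Phi_x$ is $(1/K)$-Lipschitz in each of its $k=rK$ arguments.

Changing $j$ development records changes at most $j$ positions in every tuple. By Lemma 1, it changes $T_\ell$ by at most $rB_\ell(2w_\ell+6j/J_\ell)$ and $S_\ell$ by at most $2w_\ell+6j/J_\ell$. Lemma 2 yields

$$\operatorname{sd}(S_\ell\mid\mathcal F)+\operatorname{sd}(T_\ell\mid\mathcal F)\le2(1+rB_\ell)w_\ell=\frac{\sqrt\alpha}{4\ell^2}.\tag{4}$$

No stability of the original rule has been used.

**Step 3. Coverage.** Since $p$ is admissible,

$$E(S_\ell\mid\mathcal F)=\mathbb P_N\langle\mu_\ell,p\rangle\le\mathbb P_N\hat\sigma_X(\mu_\ell)+\hat e.$$

By (3), (4), and Chebyshev's inequality,

$$P(S_\ell>T_\ell+\hat e+3/\ell)\le\frac{\alpha}{16\ell^2}.$$

These probabilities sum to less than $\alpha/8$. Outside their union,

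$$\mathbb P_N\langle f_D,p\rangle\le T_\ell+\|f_D-\tilde f^{\,\ell}\|+3/\ell+\hat e$$

at every available level. The inequality $\mathbb P_N\langle f_D,p\rangle\le\mathbb P_N\hat\sigma_X(f_D)+\hat e$ always holds. The same argument applies to $-f$, at a further cost of $\alpha/8$.

Conditionally on $D$, Hoeffding's inequality gives

$$|\mathbb P_N\langle f_D,p\rangle-\Delta R_T(p)|\le\delta_N$$

except with probability $\alpha/4$. By (A2), $\hat e\le e$ except with probability $\alpha/2$. The exceptional probabilities total at most $\alpha$, proving (a).

**Step 4. Attainment.** Let $D^\ell$ consist of the first $s_\ell$ records, and put

$$\rho_\ell=\limsup_nE\|f_D-f_{D^\ell}\|.$$

We first show that $\rho_\ell\to0$. Otherwise there would be $c>0$, levels $\ell_i\to\infty$, and increasing sample sizes $n_i$ at which the expectation exceeds $c$. The number of deleted records is at most $n_i/\ell_i+1=o(n_i)$. Since the distance is bounded by two, this contradicts (A3).

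Now fix $\ell$. Then $w_\ell$ is constant and $J_\ell=O(\sqrt n)$. By (A3) and Lemma 1, $\tilde f^{\,\ell}=f_{D^\ell}$ with probability tending to one. Therefore

$$\limsup_nE\|f_D-\tilde f^{\,\ell}\|\le\rho_\ell.$$

Conditional Jensen's inequality gives the same bound for $E\|\bar f-\mu_\ell\|$. Moreover,

$$E\big|\mathbb P_N\hat\sigma_X(\mu_\ell)-\bar U\big|\le E\hat e+E\|\mu_\ell-\bar f\|+N^{-1/2},$$

and $E\hat e\to0$ because $\hat e\le2$. Bounding $\hat U$ by its level-$\ell$ entry and using (3) and (4), we obtain

$$\limsup_nE(\hat U-\bar U)_+\le6/\ell+2\rho_\ell.$$

Let $\ell\to\infty$. Applying the argument to $-f$ completes the proof. ∎

### Web Appendix A.6. Proof of Theorem 4 (Obstructions)

**Step 1. Properties of the cell model.** Deleting $J$ records changes predictions in at most $J$ cells. By the Cauchy–Schwarz inequality, any $J$ cells have empirical target mass at most $\{J\sum_x\mathbb P_N(X=x)^2\}^{1/2}$. The sum has expectation at most $2/n$, so (A3) holds.

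Write $m_S=1/2+t$, and write the target survival probability as $(1+h)/2$ with $|h|\le1$. Then

$$\Delta R_T(h)=E_T(b_D^2-b_Dh),\qquad Eb_D=\pi_nt,\qquad \pi_n=1-(1-1/n)^n>0.63.$$

Changing one record changes $E_T(b_Dh)$ by at most $2/n$, so its variance is at most $1/n$. If both $h$ and $-h$ are in the sensitivity class, a valid interval contains both contrasts with probability at least $1-2\alpha$. On that event,

$$\text{length}\ge2E_T(b_Dh)=2\pi_nE_T(th)+O_p(n^{-1/2}),\tag{5}$$

uniformly in $t$ and $h$.

**Step 2. Part (a).** For even $k$, let $\epsilon_k$ be the error of best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree $k$. Bernstein's theorem gives $k\epsilon_k\to0.280\ldots$. By Lemma 1 of Cai and Low (2011), rescaled, there are laws $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal moments through order $k$ and

$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=\epsilon_k.$$

Take $k$ even with $k\sim2\log n/\log\log n$. Draw the cell values $t(x)$ independently from $\nu_0$ or from $\nu_1$. Given the source covariates, the two mixture laws of the outcomes coincide unless some cell contains more than $k$ records. That event has probability at most $n2^{k+1}/(k+1)!\to0$. The mixture laws of the observed data are therefore within $o(1)$ in total variation.

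Under $\nu_1$, use (5) with $h=\operatorname{sign}(t)$. With probability at least $1-2\alpha-o(1)$,

$$\text{length}\ge2\pi_n\int|t|\,d\nu_1-n^{-1/4}.$$

This event concerns only the reported interval, so the same probability bound holds under $\nu_0$. Under $\nu_0$,

$$W_{\rm mean}=2\pi_nE_T|t|=2\pi_n\int|t|\,d\nu_0+O_p(n^{-1/2}).$$

The excess length is thus at least $2\pi_n\epsilon_k-2n^{-1/4}$ with probability at least $1-2\alpha-o(1)$. This quantity eventually exceeds $\log\log n/(10\log n)$. Some source law attains at least the prior average probability, proving (a).

**Step 3. Part (b).** Put $R=1/(16M^2)$ and choose $\kappa\in(0,1/2)$ with

$$2\log\frac{1+2\kappa}{1-2\kappa}\le R/2.$$

For $\theta\in\{-1,1\}^n$, let $P_\theta$ be the data law when $t=\kappa\theta$, and let $\bar P$ be the uniform mixture over $\theta$. Since there are at most $2n$ source records, $dP_\theta/d\bar P\le e^{Rn/2}$.

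Draw a list $\mathcal C$ of $\lceil e^{Rn}\rceil$ independent uniform sign vectors, and let $P_{\mathcal C}$ be the corresponding mixture. At each data point, $dP_{\mathcal C}/d\bar P$ is an average of independent variables with mean one and variance at most $e^{Rn/2}$. The expected total variation distance between $P_{\mathcal C}$ and $\bar P$ is therefore at most $e^{-Rn/4}$. Fix a list meeting this bound. Let the sensitivity class consist of all $h$ in the convex hull of $\mathcal C\cup(-\mathcal C)$.

For $\theta\in\mathcal C$, apply (5) with $h=\theta$. Because $2\pi_n>1.26$, the length is at least $\kappa$ with probability at least $1-2\alpha-o(1)$. The same bound holds under $P_{\mathcal C}$, and hence under $\bar P$.

For a uniform $\theta$, Hoeffding's inequality gives

$$P\Big\{\max_{c\in\mathcal C}|E_T(\theta c)|>\frac1{2M}\Big\}\le2\lceil e^{Rn}\rceil e^{-2Rn}\to0.$$

Outside this event, the range of $E\Delta R_T$ has length $2\pi_n\kappa\max_c|E_T(\theta c)|\le\kappa/M$. Averaging over the remaining $\theta$ gives a source law with both asserted properties. ∎

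### Web Appendix A.7. Proof of Proposition 2 (Certification Without Transportability)

**Part (a).** We use the strong-convexity argument of Bousquet and Elisseeff (2002). Let $s_S,s_T$ be the two largest singular values in the statement. Suppose $E\subseteq F$ and $|F\setminus E|\le J$. At $\hat\theta_F$, the gradient of the objective for $E$ is

$$-\sum_{i\in F\setminus E}\psi'(O_i,V_i^\top\hat\theta_F)V_i,$$

whose norm is at most $A\sqrt J\,s_S$. Hence $|\hat\theta_E-\hat\theta_F|\le A\sqrt J\,s_S/(\lambda n)$. The Brier loss is 1-Lipschitz in the linear predictor, so

$$\|f_{D_E}-f_{D_F}\|\le\frac{s_T}{\sqrt N}\,|\hat\theta_E-\hat\theta_F|=O_p(\sqrt{J/n}),$$

uniformly in $E$ and $F$. This proves (A3).

**Part (b).** Standard normal matrices of the stated dimensions satisfy the singular-value condition, so Theorem 3(b) applies. The direct set contains zero, because the target survival probability $(q_0+q_1)/2$ gives a zero contrast. It remains to show that $\liminf\bar L>0$.

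Reversing all the $V_i$ preserves the law of $D$ and reverses $\hat\theta$. Hence, for $y\in\{0,1\}$, we have $\bar f_y(X)=E_D\,\kappa_y\{q_0(X),V^\top\hat\theta\}$, where

$$\kappa_y(q,s)=\tfrac12\sum_\pm\{\operatorname{expit}(\operatorname{logit}q\pm s)-y\}^2-(q-y)^2.$$

With $o=q/(1-q)$ and $u=e^s+e^{-s}-2$, direct calculation gives

$$\kappa_0(q,s)=\frac{o^2\{2(o+1)^2(2-o)u+(1+2o-o^2)u^2\}}{2(o+1)^2\{(o+1)^2+ou\}^2}.$$

This is positive when $0<o\le2$ and $s\ne0$. Since $\kappa_1(q,s)=\kappa_0(1-q,s)$, both functions are nonnegative for $q\in[1/3,2/3]$, and positive when $s\ne0$.

The first-order condition for $\hat\theta$ implies

$$\frac{|\sum_i\psi'(O_i,0)V_i|}{\lambda n+As_S^2}\le|\hat\theta|\le\frac{A\sqrt n\,s_S}{\lambda n}.$$

Given the nonradiomic records, the squared numerator on the left is distributed as $\{\sum_i\psi'(O_i,0)^2\}\chi^2_{p_n}$, which is of exact order $n^2$. Also, $s_S/\sqrt n$ is below a constant with probability tending to one. There are therefore constants $0<c<C$ with $P(c\le|\hat\theta|\le C)\to1$.

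On that event, $|V^\top\hat\theta|\in[c,2C]$ with target probability at least $P\{1\le|\mathcal N(0,1)|\le2\}$. The function $\min_y\kappa_y$ has a positive minimum on the compact set where $q\in[1/3,2/3]$ and $|s|\in[c,2C]$. Thus

$$\bar L=E_T\min_y\bar f_y(X)\ge E_DE_T\min_y\kappa_y\{q_0(X),V^\top\hat\theta\}$$

is bounded away from zero for large $n$. Theorem 3(b) now gives $P(\hat L>0)\to1$. ∎
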